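\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Quadrature Exponents for\\ Sequential Empirical Measure Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential empirical measure processes indexed by products $h(i/n)g(X_i)$ with no Vapnik-\v{C}ervonenkis assumption on the uniformly bounded weights $h$. We control only the error of their equally spaced Riemann sums, uniformly in the origin of the grid and the interval of summation. If this error vanishes with the mesh $\tau$, the uniform strong law holds for every Glivenko-Cantelli class of functions $g$ with integrable envelope. For indicators of regular Borel sets and bounded Donsker classes, the functional central limit theorem holds if the error is $o(\tau^{\alpha_*})$, where $\alpha_*=(1+\sqrt5)/4$. We construct a class of sets with error $O(\tau^{\alpha_*}\log(1/\tau))$, and a class of continuous functions with error $O(\tau)$, for which it fails.
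\end{abstract}

\section{Introduction}

\noindent Consider independent observations $X_1,X_2,\dots$ with common law $\nu$ on a measurable space $(U,\mathcal U)$. Let $\mathcal H$ be a class of Riemann-integrable functions $h:[0,1]\to[-1,1]$, and let $\mathcal G$ be a class of $\nu$-integrable functions, taken countable for the sake of measurability. The \textit{sequential empirical measure process} indexed by $\mathcal H\cdot\mathcal G$, and its normalized version, are
\[
\mathbb P_n(hg)\triangleq\frac1n\sum_{i=1}^nh(i/n)g(X_i),\qquad
Z_n(hg)\triangleq\sqrt n\,\big(\mathbb P_n(hg)-\lambda_n(h)\nu(g)\big),
\]
where $\lambda_n\triangleq n^{-1}\sum_{i\le n}\delta_{i/n}$. We write $\lambda$ for Lebesgue measure and put
\[
\Delta_n(\mathcal H,\mathcal G)\triangleq\sup_{h\in\mathcal H}\,\sup_{g\in\mathcal G}\big|\mathbb P_n(hg)-\lambda_n(h)\nu(g)\big|.
\]
Sets are identified with their indicators. A Borel set $B\subset[0,1]$ is \textit{regular} if $\lambda(B)>0$ and $\lambda(\partial B)=0$.

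\bigskip

\noindent El-Dakkak [2008] proved uniform laws of large numbers (U.L.L.N.'s) and functional central limit theorems (F.C.L.T.'s) for these processes. He uses two kinds of hypotheses on $\mathcal H$: the Vapnik-\v{C}ervonenkis (V.C.) property, and uniform convergence of Riemann sums. He asks whether the V.C. property can be removed from the U.L.L.N. for regular Borel sets. The case of the intervals $[0,t]$ is in van der Vaart and Wellner [1996], Section 2.12. Larger classes of time indices are treated under entropy conditions by Alexander and Pyke [1986], and under the V.C. condition in the maximal inequality of Bednorz and Lata\l a [2014]. For dependent and nonstationary data, see Scholze and Steland [2024] and Palm and Nagler [2025]. In this line of work, a bound on the size of $\mathcal H$ is part of the assumptions.

\bigskip

\noindent Our purpose is to find out how far one can go with a hypothesis on Riemann sums alone. The single sequence of grids $\{i/n\}$ is not enough (Example \ref{ex:sym}), so we let the origin, the mesh and the interval of summation vary. For a bounded measurable $h$ on $\mathbb R$ and $t>0$, put
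\[
D(h,t)\triangleq\sup_{a,I}\bigg|\sum_{x\in(a+t\mathbb Z)\cap I}h(x)-\frac1t\int_Ih\,d\lambda\bigg|,
\]
where $a$ runs over $\mathbb R$ and $I$ over the bounded intervals. Functions on $[0,1]$ are extended by zero. The \textit{quadrature error} of $\mathcal H$ is
\[
\rho_{\mathcal H}(\tau)\triangleq\sup_{h\in\mathcal H}\ \sup_{0<t\le\tau}tD(h,t),\qquad0<\tau\le1.
\]
The following conditions will be used:

\begin{enumerate}
\item[(R)] $\rho_{\mathcal H}(\tau)\to0$ as $\tau\downarrow0$;
\item[(R$_\alpha$)] $\rho_{\mathcal H}(\tau)=O(\tau^\alpha)$, for a given $0<\alpha\le1$;
\item[(G1)] $\mathcal G$ is a $\nu$-Glivenko-Cantelli class with an envelope $G\in L_1(\nu)$;
\item[(G2)] $\mathcal G$ is a $\nu$-Donsker class of functions bounded by $1$.
\end{enumerate}

\noindent We show that (R) and (G1) imply the almost sure U.L.L.N. Under (R$_\alpha$) and (G2), with $1/2<\alpha\le1$, we determine the worst possible order of $E\Delta_n$. It is
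\[
n^{-(2\alpha-1)/4}\ \text{ for functions},\qquad n^{-\min\{1/2,\ \alpha(2\alpha-1)\}}\ \text{ for sets},
\]
the first up to constants and the second up to a factor $\log n$. For sets, the critical exponent for the F.C.L.T. is the positive root of $\alpha(2\alpha-1)=1/2$, namely
\[
\alpha_*\triangleq\frac{1+\sqrt5}4=0.809\ldots
\]

\noindent The proofs are arithmetic, since $\rho_{\mathcal H}$ controls sums of $h(i/n)$ along arithmetic progressions. The U.L.L.N. rests on the inverse theorem of Green, Tao and Ziegler [2012] and on a variant of a partition theorem of Green and Tao [2010]. For functions, the upper bound adapts the discrepancy argument of Roth [1964]. The lower bound adapts the partial colourings of Beck [1981] and Matou\v sek and Spencer [1996], with a volume estimate in the manner of Gluskin [1989]. The lower bound for sets combines a random union of intervals with the subgaussian form, due to Bansal, Dadush, Garg and Lovett [2019], of a theorem of Banaszczyk [1998].

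Section \ref{s:ulln} states the laws of large numbers and their rates, and Section \ref{s:fclt} the results on weak convergence. Section \ref{s:proofs} contains the proofs.

\section{Uniform laws of large numbers\label{s:ulln}}

As posed, El-Dakkak's problem has a simple negative answer. This remains so if the Riemann sums $\lambda_n(B)$ converge uniformly at rate $1/n$.

\begin{example}\label{ex:sym}
Let $\mathcal B$ consist of the finite unions of intervals $B\subset(0,1)$ that contain exactly one of $x$ and $1-x$ for each $0<x<1/2$. Then $\lambda(B)=1/2$ and $|\lambda_n(B)-1/2|\le1/n$. If $\nu(W)=1/2$ and $\xi_i=\one_W(X_i)-1/2$, then
\[
\sup_{B\in\mathcal B}\frac1n\sum_{i/n\in B}\xi_i=\frac1n\sum_{i<n/2}\max(\xi_i,\xi_{n-i})+O(1/n)\longrightarrow\frac18\quad\text{in probability}.
\]
\end{example}

\noindent Under (R) the answer becomes positive.

\begin{theorem}\label{t:ulln}
If (R) and (G1) hold, then $\Delta_n(\mathcal H,\mathcal G)\to0$ almost surely. The same is true with the centering $\lambda(h)\nu(g)$.
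\end{theorem}

\begin{example}
Condition (R) is stronger than uniform convergence of $\lambda_n(h)$, but it holds for the classes with which El-Dakkak illustrates the latter. Bounded H\"older balls of order $\alpha\le1$ satisfy (R$_\alpha$), and unions of at most $j$ intervals satisfy (R$_1$).

It does not imply the usual size conditions. Take all sets $[0,1/2]\cup F$, where $F\subset[0,1]$ is finite and no three of its points lie on a common grid $a+t\mathbb Z$. This class has quadrature error at most $3\tau$. Almost every finite uniform sample is such an $F$. So the class is not V.C., is not $\lambda$-Glivenko-Cantelli, and cannot be covered by finitely many small $L_1(\lambda)$ brackets.
\end{example}

\noindent The next two theorems give the rates. We call $g$ \textit{nondegenerate} if it is not $\nu$-almost surely constant.

\begin{theorem}\label{t:fun}
Let $1/2<\alpha\le1$.
\begin{enumerate}
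\item[(i)] If (R$_\alpha$) and (G2) hold, then $E\Delta_n(\mathcal H,\mathcal G)=O(n^{-(2\alpha-1)/4})$.
\item[(ii)] There is a class $\mathcal H$ of continuous functions satisfying (R$_\alpha$) such that, for every nondegenerate $g\in L_1(\nu)$, some $c>0$ and all $n$,
\[
E\Delta_n(\mathcal H,\{g\})\ge c\,n^{-(2\alpha-1)/4}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:set}
Let $1/2<\alpha<1$.
\begin{enumerate}
\item[(i)] If a class $\mathcal B$ of regular Borel sets satisfies (R$_\alpha$) and (G2) holds, then
\[
E\Delta_n(\mathcal B,\mathcal G)=O\big(n^{-1/2}+n^{-\alpha(2\alpha-1)}\big).
\]
\item[(ii)] For each $b\ge0$ there is a class $\mathcal B$ of regular sets, all finite unions of intervals, with $\rho_{\mathcal B}(\tau)=O(\tau^\alpha\log^b(e/\tau))$ and such that, for every nondegenerate $g\in L_1(\nu)$, some $c>0$ and all large $n$,
\[
E\Delta_n(\mathcal B,\{g\})\ge c\,n^{-\alpha(2\alpha-1)}(\log n)^{2b-1}.
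\]
\end{enumerate}
\end{theorem}

\noindent The term $n^{-1/2}$ is already needed for $B=[0,1]$, and the choice $b=0$ shows that the other exponent is optimal. Classes of sets satisfying (R$_1$) have rate $n^{-1/2}$, by (i) with $\alpha=\alpha_*$. Letting $\alpha\downarrow1/2$ in (ii) shows that no fixed polynomial rate follows from (R$_{1/2}$).

\section{Functional central limit theorems\label{s:fclt}}

Weak convergence is understood as in van der Vaart and Wellner [1996].

\begin{theorem}\label{t:clt}
Let $\mathcal B$ be a class of regular Borel sets with $\rho_{\mathcal B}(\tau)=o(\tau^{\alpha_*})$, and assume (G2). Then the processes $(B,g)\mapsto Z_n(\one_Bg)$ converge weakly in $\ell^\infty(\mathcal B\times\mathcal G)$ to a tight centered Gaussian process with covariance
\[
\lambda(B_1\cap B_2)\,\big[\nu(g_1g_2)-\nu(g_1)\nu(g_2)\big].
\]
\end{theorem}

\noindent The exponent cannot be lowered, and sets cannot be replaced by functions.

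\begin{theorem}\label{t:noclt}
There is a class $\mathcal H$ of each of the following kinds such that, for every nondegenerate $g\in L_2(\nu)$, $\sup_{h\in\mathcal H}|Z_n(hg)|\to\infty$ in probability:
\begin{enumerate}
\item[(i)] a class of regular Borel sets with $\rho_{\mathcal H}(\tau)=O(\tau^{\alpha_*}\log^b(e/\tau))$, for any given $b>1/2$;
\item[(ii)] a class of continuous functions with $\rho_{\mathcal H}(\tau)=O(\tau)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:osc}
The F.C.L.T.'s of El-Dakkak [2008] assume that $\lambda_n((h_1-h_2)^2)\to\lambda((h_1-h_2)^2)$ uniformly over $h_1,h_2\in\mathcal H$. We check in Section \ref{ss:ulln} that (R) implies this. The classes in Theorem \ref{t:noclt} therefore meet all his hypotheses on $\mathcal H$ except the V.C. property.
\end{remark}

\noindent Theorems \ref{t:clt} and \ref{t:noclt} leave a logarithmic gap at the critical exponent.

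\bigskip

\textbf{Problem.} Does Theorem \ref{t:clt} hold under (R$_{\alpha_*}$)? In that case Theorem \ref{t:set} gives only boundedness in probability.

\section{Proofs\label{s:proofs}}

\subsection{Ancillary lemmas}

Write $[n]=\{1,\dots,n\}$, $e(x)=e^{2\pi ix}$ and $\xi_i(g)=g(X_i)-\nu(g)$. The distance to $\mathbb Z$ is $\|\cdot\|$ and the Euclidean norm is $|\cdot|_2$. The letters $C,c$ denote positive constants that may depend on $\alpha$, $b$ and the given classes, but not on $n$ or on the mesh. We set
\[
\theta\triangleq1-\alpha,\qquad\gamma\triangleq2\alpha-1=1-2\theta.
\]
The quantity $D(\cdot,t)$ is a translation-invariant seminorm. It does not increase under restriction to an interval, and it is at most $1$ for the indicator of an interval.

A \textit{progression} is a set $P=\{a+d,\dots,a+kd\}$ of integers, together with its difference $d\ge1$. We write $x(P)=\sum_{i\in P}x_i$. By the definition of $D$,
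\begin{equation}\label{e:ap}
\bigg|\sum_{i\in P}h(i/n)\bigg|\le D(h,d/n)+\frac nd\sup_I\bigg|\int_Ih\,d\lambda\bigg|.
\end{equation}
For $L=1,2,4,\dots$, cut each residue class of $[n]$ modulo $d$, from the left, into runs of $L$ terms, and discard an incomplete last run. We call these runs \textit{blocks}. A progression in $[n]$ is a disjoint union of blocks of the same difference, at most two of each length. There are at most $2n^2/L^2$ distinct blocks of length $L$, since $L\ge2$ forces $d\le2n/L$.

The first lemma is a converse to (\ref{e:ap}).

\begin{lemma}\label{l:thick}
Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing. Let $x\in[-1,1]^n$ satisfy $|x(P)|\le\psi(n/d)$ for all progressions $P\subset[n]$ of difference $d\le n$. Let $J\subset[-v,v]$ be an interval, where $0<v\le1/(10n)$, and put $h_J=\sum_ix_i\one_{i/n+J}$. Then $D(h_J,t)\le n$ for all $t$, and
\[
D(h_J,t)\le\psi(2/t)+1\qquad\text{for }10nv\le t\le1.
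\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality. For the second, fix $a$ and $I$. The pairs $(i,j)\in[n]\times\mathbb Z$ with $a+jt\in I\cap(i/n+J)$ are the lattice points of a convex set of area at most $2nv/t<1/2$. A lattice triangle has area at least $1/2$, so these pairs are consecutive lattice points of a line. Each coordinate determines the other, because $2v<\min(t,1/n)$. If there are at least two pairs, their first coordinates thus form a progression with $d/n\ge t-2v\ge t/2$. In every case the sum in the definition of $D$ has modulus at most $\psi(2/t)$. The integral term is at most $2nv/t\le1$.
\end{proof}

\begin{lemma}\label{l:rad}
Let $T\subset[-1,1]^n$ and $Y=\sup_{x\in T}|\sum_ix_i\xi_i(g)|$. If $(\varepsilon_i)$ is a Rademacher sequence, then
\[
EY\ge\tfrac12E|\xi_1(g)|\cdot E\sup_{x\in T}\sum_ix_i\varepsilon_i.
\]
If $g\in L_2(\nu)$, then $\operatorname{Var}Y\le n\operatorname{Var}g(X_1)$.
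\end{lemma}

\begin{proof}
For the first bound, symmetrize and apply Jensen's inequality to the moduli $|\xi_i(g)|$. The second is the Efron-Stein inequality.
\end{proof}

\bigskip

A \textit{nilmanifold} is a quotient $N/\Gamma$ of a connected, simply connected nilpotent Lie group by a discrete cocompact subgroup, with a fixed Riemannian metric. A sequence $\phi:\mathbb Z\to N$ has \textit{degree} at most $s$ if $\log\phi$ is a polynomial of degree at most $s$. Green and Tao [2010] partition $[n]$ into long progressions on which such an orbit is nearly constant. Their progressions may have diameter $o(n)$, and then (R) gives no useful information on them. We follow their induction, but we also keep track of the diameter.

\begin{definition}
Consider a property of progressions that depends on a parameter $\phi$ in a given family. It is \textit{attainable} if, for every $\Phi:\mathbb N^+\to\mathbb N^+$, there is an integer $M_0$ such that the following holds for all $n\ge M_0$ and all $\phi$. The set $[n]$ can be partitioned into progressions $P$ having the property, each of which satisfies
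\begin{equation}\label{e:part}
d|P|\ge n/M\quad\text{and}\quad|P|\ge\Phi(M)
\end{equation}
for some integer $1\le M\le M_0$ depending on $P$, where $d$ is the difference of $P$.
\end{definition}

\noindent Two such partitions can be carried out in succession without losing (\ref{e:part}). Indeed, given $\Phi$, let $M_1(M)$ be the constant of the second for the function $M'\mapsto\Phi(MM')$. Carry out the first with the function $M_1$. Then identify each part $P$ with $[|P|]$ and apply the second to it. The final parts satisfy (\ref{e:part}) with the integer $MM'$, which is bounded independently of $n$ and of the parameters. We call this \textit{refining}.

\begin{lemma}\label{l:part}
Fix $s\ge1$ and $0<\eta<1$. The following properties are attainable:
\begin{enumerate}
\item[(i)] for $\beta\in\mathbb R$: $\|\beta d^s\|\,|P|^s\le\eta$;
\item[(ii)] for real polynomials $\phi$ of degree at most $s$: $\phi=u+v$, where $u,v$ are polynomials of degree at most $s$, $v(P)\subset\mathbb Z$ and $\operatorname{diam}u(P)\le\eta$;
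\item[(iii)] for a fixed nilmanifold $N/\Gamma$ and sequences $\phi$ in $N$ of degree at most $s$: $\operatorname{diam}\phi(P)\Gamma\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use Weyl's theorem in the following form (Green and Tao [2012], Proposition 4.3). If a polynomial $\beta j^s+\cdots$ stays at distance more than $\sigma$ from $\mathbb Z$ on $m$ consecutive integers, then $\|q\beta\|\le Qm^{-s}$ for some integer $1\le q\le Q=Q(s,\sigma)$.

Let $k=\Phi(2)$. Suppose some integer $d\in[n/(2k),n/k]$ has $\|\beta d^s\|\le\eta(2k)^{-s}$. The residue classes modulo $d$ have between $k$ and $2k$ terms, and they form the required partition with $M=2$. Otherwise, for large $n$, Weyl's theorem gives $1\le q\le Q$ with $\|q\beta\|\le Qn^{-s}$, where $Q$ now depends on $s,\eta,k$. Hence $\|\beta q^s\|\le(Q/n)^s$. Cut the residue classes modulo $q$ into runs of between $L$ and $2L$ terms, where $L=\lfloor\eta n/(2Q)\rfloor$. For large $n$ they have the property and satisfy (\ref{e:part}) with $M=\lceil4Q/\eta\rceil$.

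(ii) Use induction on the degree, constants being trivial. Apply (i), with $\eta/2$, to the coefficient of degree $s$. On a part $\{a+jd:j\in[k]\}$ we have $\phi(a+jd)=(m+\sigma)j^s+\phi_1(j)$, where $m\in\mathbb Z$, $|\sigma|k^s\le\eta/2$ and $\deg\phi_1<s$. Refine by the induction hypothesis for $\phi_1$ and $\eta/2$.

(iii) Use induction on $\dim N$, for all $s$ and $\eta$ together, dimension $0$ being trivial. By Mal'cev's theory, $\Gamma$ projects onto a lattice of $N/[N,N]$ and meets $[N,N]$ in a cocompact subgroup. So there is a continuous homomorphism $\pi:N\to\mathbb R$ with $\pi(\Gamma)=\mathbb Z$ such that $N'=\ker\pi$ and $\Gamma'=\Gamma\cap N'$ define a nilmanifold. Fix $\omega\in\Gamma$ with $\pi(\omega)=1$.

Apply (ii) to $\pi\circ\phi$ with a small $\eta'$. On each part $P$, shift $u$ and $v$ by opposite integers so that $u(P)\subset[-1,2]$. The sequence $\phi'(j)=\omega^{-u(j)}\phi(j)\omega^{-v(j)}$ lies in $N'$. By the Baker-Campbell-Hausdorff formula, its degree is bounded in terms of $s$ and $N$. Moreover,
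\[
\phi(j)\Gamma=\omega^{u(j)}\phi'(j)\Gamma,\qquad j\in P.
\]
Refine so that $\phi'(\cdot)\Gamma'$ has diameter at most $\eta'$ on each part. The map $(u,y\Gamma')\mapsto\omega^uy\Gamma$ is uniformly continuous on the compact space $[-1,2]\times N'/\Gamma'$. The claim follows if $\eta'$ is small enough in terms of $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:ulln}\label{ss:ulln}}

The main step is deterministic.

\begin{proposition}\label{p:arith}
Let $\rho:(0,1]\to[0,\infty)$ be nondecreasing with $\rho(0+)=0$, and let $0<\varepsilon<1$. There are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $f:[n]\to[-1,1]$ satisfies
\begin{equation}\label{e:hyp}
|f(P)|\le\frac nd\big(\rho(d/n)+\delta\big)
\end{equation}
for all progressions $P\subset[n]$ of difference $d\le n$, then $\sum_if(i)^2\le\varepsilon n$.
\end{proposition}

\begin{proof}
Fix $k\ge3$ with $\rho(1/k)\le\varepsilon/16$. Suppose that $n$ is large, that (\ref{e:hyp}) holds with $\delta\le\varepsilon/16$, and that $\sum f(i)^2>\varepsilon n$. Extend $f$ by zero.

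\textit{Step 1: a Riesz product.} Let $\Lambda$ be the set of integers in $[n/(4k),n/(2k)]$. Take independent $a,d_1,d_2$, with $a$ uniform on the integers of $(-n,n]$ and $d_1,d_2$ uniform on $\Lambda$. Put $d=d_1+d_2$ and $Y_i=f(a+id)$ for $0\le i<k$. Then $EY_i^2>\varepsilon/2$, while (\ref{e:hyp}) gives $\sum_iY_i\le\varepsilon k/4$ always. Therefore
\[
0\ge E\bigg[\Big(\sum_iY_i-\frac{\varepsilon k}4\Big)\prod_i(1+Y_i)\bigg]=\sum_iEY_i^2-\frac{\varepsilon k}4+\Sigma.
\]
Here $\Sigma$ is a linear combination of moments $E\prod_iY_i^{r_i}$ in which some exponent equals $1$. The moduli of its coefficients add up to at most $k2^{k+1}$. So one of these moments, say $\mu$, has $|\mu|\ge\varepsilon2^{-k-3}$.

\textit{Step 2: a large Gowers norm.} Regard $f$ as a function on $\mathbb Z_p$, for a prime $2^kn\le p\le2^{k+1}n$. The generalized von Neumann inequality (Gowers [2001]) states that, for functions $f_i$ of modulus at most $1$,
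\[
\bigg|p^{-2}\sum_{a,d\in\mathbb Z_p}\prod_{i<k}f_i(a+id)\bigg|\le\min_i\|f_i\|_{U^{k-1}(\mathbb Z_p)}.
\]
The mass function of $d_1+d_2$ has the form $p^{-1}\sum_mc_me(md/p)$, and $\sum_m|c_m|=p/|\Lambda|$ by Parseval's identity. Since some $r_i$ equals $1$, the restriction on $a$ is automatic. With the convention $f^0\equiv1$, we get
\[
\mu=\frac1{2np}\sum_mc_m\sum_{a,d\in\mathbb Z_p}e(md/p)\prod_{i<k}f^{r_i}(a+id).
\]
Write $e(md/p)=e(-ma/p)\,e(m(a+d)/p)$ and absorb these characters into the first two factors, whose $U^{k-1}$ norms are unchanged. It follows that
\[
|\mu|\le\frac{p^2}{2n|\Lambda|}\|f\|_{U^{k-1}(\mathbb Z_p)}.
\]
Hence the normalized norm $\|f\|_{U^{k-1}[n]}\triangleq\|f\|_{U^{k-1}(\mathbb Z_p)}/\|\one_{[n]}\|_{U^{k-1}(\mathbb Z_p)}$ is at least some $\sigma=\sigma(k,\varepsilon)>0$.

\textit{Step 3: the inverse theorem.} Green, Tao and Ziegler [2012] (Conjecture 1.2 and Theorem 1.3) provide finitely many nilmanifolds and constants $C_1,c_1>0$, depending only on $k$ and $\sigma$, with the following property. If $|f|\le1$ and $\|f\|_{U^{k-1}[n]}\ge\sigma$, then
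\begin{equation}\label{e:corr}
\bigg|\frac1n\sum_{i\le n}f(i)F(y^iz\Gamma)\bigg|\ge c_1
\end{equation}
for one of these $N/\Gamma$, some $y,z\in N$, and some $C_1$-Lipschitz $F:N/\Gamma\to\mathbb C$ with $|F|\le1$.

The sequences $y^iz$ have bounded degree. Put $\eta=c_1/(C_1+3)$, and choose $\Phi(M)\ge2$ with $M\rho(2/\Phi(M))\le\eta$ for every $M$. Let $M_0$ be given by Lemma \ref{l:part}(iii) for all these nilmanifolds. It depends only on $\rho$ and $\varepsilon$, so we may require $\delta\le\eta/M_0$ and $n\ge M_0$. Each part $P$ has $n/d\le M|P|$ and $d/n\le2/|P|\le2/\Phi(M)$. Thus (\ref{e:hyp}) gives $|f(P)|\le2\eta|P|$. Also, $F(y^iz\Gamma)$ varies by at most $C_1\eta$ on $P$. The left side of (\ref{e:corr}) is therefore at most $(C_1+2)\eta<c_1$, a contradiction.
\end{proof}

\bigskip

\noindent To prove the theorem, fix $\varepsilon$ and take $\delta,n_0$ from the proposition with $\rho=\rho_{\mathcal H}$. For $h\in\mathcal H$ let $h^\delta(x)=\delta^{-1}\int_0^\delta h(x-u)\,du$. This function is bounded by $1$ and is $(2/\delta)$-Lipschitz. Moreover, $D(h^\delta,t)\le D(h,t)$ and $|\int_I(h-h^\delta)|\le\delta$ for every $I$. By (\ref{e:ap}), the function $f(i)=\frac12(h-h^\delta)(i/n)$ satisfies (\ref{e:hyp}). Hence
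\begin{equation}\label{e:approx}
\sup_{h\in\mathcal H}\lambda_n(|h-h^\delta|)\le2\sqrt\varepsilon,\qquad n\ge n_0.
\end{equation}
Let $\bar G=G+\nu(G)$ and $T>0$. Summation by parts for $h^\delta$, and (\ref{e:approx}) for the remainder, give
\[
\Delta_n\le\Big(1+\frac2\delta\Big)\max_{k\le n}\frac1n\sup_{g}\bigg|\sum_{i\le k}\xi_i(g)\bigg|+2T\sqrt\varepsilon+\frac2n\sum_{i\le n}\big(\bar G\one_{\{\bar G>T\}}\big)(X_i).
\]
The first term tends to $0$ almost surely by (G1), and the last tends to $2\nu(\bar G\one_{\{\bar G>T\}})$. Let $\varepsilon\downarrow0$ and then $T\uparrow\infty$. The centering may be changed because $|\lambda_n(h)-\lambda(h)|\le\rho_{\mathcal H}(1/n)$. This proves Theorem \ref{t:ulln}.

Letting $n\to\infty$ for each $h$ shows that (\ref{e:approx}) also holds for $\lambda$. The functions $(h_1^\delta-h_2^\delta)^2$ are uniformly Lipschitz, so the claim in Remark \ref{r:osc} follows.

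\subsection{Proof of Theorem \ref{t:fun}}

\textit{The upper bound.} Under (G2), the moment bounds for Donsker classes (van der Vaart and Wellner [1996], Sections 2.3 and 2.14) give
\begin{equation}\label{e:donsker}
E\sup_g\bigg|\sum_{i\le k}\xi_i(g)\bigg|^2\le Ck,\qquad k\ge1.
\end{equation}
Fix $h\in\mathcal H$. For $i\in\mathbb Z$ and $1\le r\le n$, put $x_i=h(i/n)$ and $y^r_i=x_i-x_{i+r}$. By (\ref{e:ap}), $|y^r(P)|\le C(n/d)^\theta$ for every progression with $r\le d\le n$. Let $L=\lfloor\sqrt{n/r}\rfloor$ and $m=\lceil L/2\rceil$. For each $q\le L$, at most $4n$ values of $a$ contribute to the next sum. Since $2\theta<1$,
\[
\sum_{q\le L}\sum_{a\in\mathbb Z}\bigg|\sum_{0\le j<m}y^r_{a+jrq}\bigg|^2\le Cn\sum_{q\le L}\Big(\frac n{rq}\Big)^{2\theta}\le CnL^{1+2\theta}.
\]
The left side equals $\int_0^1|\widehat{y^r}(u)|^2\sum_{q\le L}|\sum_{j<m}e(jrqu)|^2\,du$. For each $u$, Dirichlet's theorem gives $q\le L$ with $\|rqu\|\le1/(L+1)\le1/(2m)$. The corresponding exponential sum has modulus at least $2m/\pi$. Consequently
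\begin{equation}\label{e:roth}
|y^r|_2^2\le CnL^{-\gamma}\le Cn(r/n)^{\gamma/2}.
\end{equation}
Set $\xi_i=\xi_i(g)$ on $[n]$ and $\xi_i=0$ elsewhere, and let $\xi^r_i=r^{-1}\sum_{0\le j<r}\xi_{i-j}$. By (\ref{e:donsker}), $E\sup_g|\xi^r|_2^2\le Cn/r$ for $r\le2n$. Also
\[
\langle x,\xi^r\rangle-\langle x,\xi^{2r}\rangle=\tfrac12\langle y^r,\xi^r\rangle.
\]
Sum this over the powers of two $r\le n$, and use the Cauchy-Schwarz inequality and (\ref{e:roth}). We obtain
\[
nE\Delta_n\le C\sqrt n+C\sum_r\sqrt n\,(r/n)^{\gamma/4}\sqrt{n/r}\le Cn^{1-\gamma/4}.
\]

\bigskip

\noindent\textit{The lower bound.} Fix $\theta'\in(\theta,1/2)$, let $w(u)=\min(u^{\theta'},1/u)$, and consider the symmetric convex body
\[
\mathcal K\triangleq\big\{z\in[-1,1]^n:\ |z(P)|\le n^{1/4}w(|P|/\sqrt n)\text{ for every block }P\big\}.
\]
Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$ and $\varphi(y)=-\log\Pr(|\zeta_1|\le y)$. By \v{S}id\'ak's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Writing $u=L/\sqrt n$, there are at most $2n/u^2$ blocks of length $L$. Thus
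\[
-\log\Pr(\zeta\in\mathcal K)\le n\varphi(1)+2n\sum_{L=1,2,4,\dots}u^{-2}\varphi\big(w(u)/\sqrt u\big)\le Cn,
\]
because $\varphi(w(u)/\sqrt u)$ is at most $C\exp(-u^{2\theta'-1}/2)$ for $u\le1$ and at most $C\log(eu)$ for $u\ge1$. In particular $\operatorname{vol}\mathcal K\ge e^{-Cn}$, and Urysohn's inequality gives
\[
E\sup_{z\in\mathcal K}\langle z,\zeta\rangle\ge cn(\operatorname{vol}\mathcal K)^{1/n}\ge cn.
\]
By the contraction principle, the left side is at most $T\,E\sup_{\mathcal K}\langle z,\varepsilon\rangle+nE|\zeta_1|\one_{\{|\zeta_1|>T\}}$, where $\varepsilon$ is a Rademacher vector. Taking $T$ to be a large constant, we find
\begin{equation}\label{e:width}
E\sup_{z\in\mathcal K}\langle z,\varepsilon\rangle\ge cn.
\end{equation}

Let $z\in\mathcal K$ and $x=n^{-\gamma/4}z$. A progression $P\subset[n]$ of difference $d\le n$ has at most $2n/d$ terms. Splitting it into blocks gives
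\[
|x(P)|\le Cn^{\theta/2}\min\big(1,|P|/\sqrt n\big)^{\theta'}\le C(n/d)^\theta.
\]
It remains to interpolate $x$ by a continuous function. For $0<v\le1/(10n)$, put
\[
f_v(y)=\sum_ix_i\big(1-|y-i/n|/v\big)_+.
\]
This is the average of the functions $h_{[-u,u]}$ of Lemma \ref{l:thick} over $0<u<v$. So $D(f_v,t)\le n$ for all $t$, and $D(f_v,t)\le Ct^{-\theta}$ for $10nv\le t\le1$. By Poisson summation, a tent contained in $I$ contributes at most $t/(3v)$ to $D(f_v,t)$. At most two tents are cut by the ends of $I$, and each contributes at most $1$. Hence $D(f_v,t)\le3$ for $t\le v/n$.

For $v_r=(10n)^{-2r}$, the remaining ranges $(v_r/n,10nv_r)$ are pairwise disjoint. The function $h=n^{-1}\sum_{r=1}^nf_{v_r}$, restricted to $[0,1]$, therefore satisfies $D(h,t)\le Ct^{-\theta}$ for all $t\le1$. It is continuous and bounded by $1$, and $h(i/n)=x_i$. Let $\mathcal H$ consist of these functions for all $n$ and $z$. Then (R$_\alpha$) holds, and (\ref{e:width}) and Lemma \ref{l:rad} give the lower bound.

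\subsection{Proof of Theorem \ref{t:set}}

\textit{The upper bound.} Let $h=\one_B$ with $B\in\mathcal B$. Since $\hat h(1/t)=\int_0^te(-a/t)\sum_jh(a+jt)\,da$, we have $|\hat h(1/t)|\le tD(h,t)\le Ct^\alpha$ for $t\le1$. By Plancherel's identity, for $|u|\le1$,
\[
\int|h(x+u)-h(x)|^2dx\le C\int\min(1,u^2y^2)\min(1,|y|^{-2\alpha})\,dy\le C|u|^\gamma.
\]
Let $B_j$ be the union of the dyadic intervals $Q=((k-1)2^{-j},k2^{-j}]$ in which the density $p_Q$ of $B$ exceeds $1/2$, and let $B_{-1}=\varnothing$. As $\min(p_Q,1-p_Q)\le2p_Q(1-p_Q)$,
\[
\lambda(B\triangle B_j)\le2^j\sum_Q\iint_{Q\times Q}|h(x)-h(y)|^2\,dx\,dy\le C2^{-j\gamma}.
\]
So $B_j\triangle B_{j-1}$ consists of at most $C2^{j(1-\gamma)}$ intervals of generation $j$.

If $2^j\le n$, each such interval contains at most $2n2^{-j}$ grid points. Then (\ref{e:donsker}) and the bounded differences inequality give $E\max_Q\sup_g|Z_n(\one_Qg)|\le C2^{-j/2}\sqrt{j+1}$. Therefore
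\begin{equation}\label{e:chain}
E\sup_{B,g}\big|Z_n\big((\one_{B_j}-\one_{B_{j-1}})g\big)\big|\le C2^{j(1/2-\gamma)}\sqrt{j+1},\qquad2^j\le n.
\end{equation}
Since $\gamma<1$, the endpoints of $B_J$ cut $(0,1]$ into at most $C2^{J(1-\gamma)}$ intervals. On each of them, $B\triangle B_J$ agrees with $B$ or with its complement. With $r_n=\rho_{\mathcal B}(1/n)+1/n$, it follows that
\begin{equation}\label{e:rest}
n^{-1/2}\big|Z_n\big((\one_B-\one_{B_J})g\big)\big|\le2\lambda_n(B\triangle B_J)\le C2^{-J\gamma}+C2^{J(1-\gamma)}r_n.
\end{equation}
Choose $J$ with $2^J\le n^\alpha<2^{J+1}$. Then (\ref{e:rest}) is $O(n^{-\alpha\gamma})$. The sum of (\ref{e:chain}) over $j\le J$ is bounded if $\gamma>1/2$. Otherwise it is $O(n^{\alpha/2-\alpha\gamma}\log^{3/2}n)=O(n^{1/2-\alpha\gamma})$. This proves (i).

\bigskip

\noindent\textit{The lower bound.} The quadrature condition allows a set to have an excess or a deficit of about $n^\theta$ grid points in any interval. We first build a set with as many components of that size as the condition permits. We then move grid points from each component to the adjacent gap, in exponentially many ways that stay balanced along all progressions.

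Let $\psi(u)=u^\theta\log^b(eu)$ for $u\ge1$. This function is increasing, and
\begin{equation}\label{e:psi}
\psi(2u)\le C\psi(u),\qquad\frac{\psi(u')^2}{u'}\le C\,\frac{\psi(u)^2}u\quad(1\le u\le u').
\end{equation}
For large $n$ put
\[
\ell=\lfloor n^\theta\rfloor,\qquad s=\ell/n,\qquad K=\lfloor n/\ell\rfloor-1\asymp n^\alpha,\qquad p=\frac{\psi(K)^2}{K\log K}.
\]
Then $p\to0$ and $pK\to\infty$. Each \textit{cell} $J_k=((k-1)s,ks]$ contains $\ell$ points $i/n$.

\medskip

\textit{Step 1: the underlying set.} We claim that there is $S\subset[K]$ such that $|S|\le2pK$, at least $pK/8$ elements $k\in S$ have $k+1\notin S$, and $A=\bigcup_{k\in S}J_k$ satisfies
\begin{equation}\label{e:back}
D(\one_A,t)\le C\psi(1/t),\qquad0<t\le1.
\end{equation}
Put each $k$ in $S$ independently with probability $p$. The first two properties hold with probability tending to $1$, by Chebyshev's inequality (for the second, count only odd $k$). For $t\le K^{-1/\theta}$, (\ref{e:back}) follows from $D(\one_A,t)\le K$.

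Let $K^{-1/\theta}<t\le1$, $0\le a<t$, and let $I$ be an interval. Each cell contains $\lfloor s/t\rfloor$ or $\lfloor s/t\rfloor+1$ points of $a+t\mathbb Z$. Let $T'=\{k\in[K]:J_k\subset I\}$, and let $T\subset T'$ index the cells with $\lfloor s/t\rfloor+1$ points. Let $\kappa$ be the fractional part of $s/t$. The cells contained in $I$ contribute $|S\cap T|-\kappa|S\cap T'|$ to the expression defining $D(\one_A,t)$, and the other cells contribute at most $2$. Since $\bigcup_{k\in T'}J_k$ is an interval, $\big||T|-\kappa|T'|\big|\le1$. With $\operatorname{dev}(T)\triangleq\big||S\cap T|-p|T|\big|$, the expression thus has modulus at most
\begin{equation}\label{e:dev}
3+\operatorname{dev}(T)+\kappa\operatorname{dev}(T').
\end{equation}

The family $\mathcal T$ of all nonempty sets $T,T'$ arising in this way has at most $K^C$ members. Indeed, the cell counts are determined by the signs of the affine functions $(a,t)\mapsto a+jt-ks$, for $0\le j\le K^{1/\theta}$ and $0\le k\le K$. The number of sign patterns is at most quadratic in the number of these functions. There are also only polynomially many choices of $\lfloor s/t\rfloor$ and $T'$.

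With probability tending to $1$, we have $\operatorname{dev}(T)\le C\psi(|T|)$ for all $T\in\mathcal T$. To see this, suppose first that $|T|\le K^{\gamma/2}$. Then $p|T|\le K^{-\gamma/3}$, so $\Pr(|S\cap T|\ge r)\le K^{-r\gamma/3}$, and a large constant $r$ allows a union bound. For the larger sets, Bernstein's inequality, a union bound and (\ref{e:psi}) give
\[
\operatorname{dev}(T)\le C\big(\sqrt{p|T|\log K}+\log K\big)\le C\psi(|T|).
\]
Finally, let $u=\min(K,1/t)$. In (\ref{e:dev}) we have $\kappa\le u/K$, and hence $|T|\le2u$. So (\ref{e:dev}) is at most $C\psi(2u)+C(u/K)\psi(K)\le C\psi(1/t)$. This proves the claim.

\medskip

\textit{Step 2: many balanced colourings.} Fix such an $S$. Put $A'=A+s\subset(0,1]$, $V=\{i\in[n]:i/n\in A\triangle A'\}$ and $m=|V|$. Then $\ell pK/8\le m\le4\ell pK$. Since $\theta+2\theta\alpha=1-\alpha\gamma$,
\begin{equation}\label{e:m}
m\asymp n^{1-\alpha\gamma}(\log n)^{2b-1}.
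\end{equation}
From now on $P\subset[n]$ is a progression of difference $d\le n$. By (\ref{e:ap}) and (\ref{e:back}), applied to $\one_A+\one_{A'}$,
\begin{equation}\label{e:PV}
|P\cap V|\le C\big(m/d+\psi(n/d)\big).
\end{equation}

We use the main theorem of Bansal, Dadush, Garg and Lovett [2019]. For any finite family of vectors $v_i$ with $|v_i|_2\le1$, it provides random signs $\chi_i$ such that
\[
E\exp\Big\langle y,\sum_i\chi_iv_i\Big\rangle\le\exp(20|y|_2^2)\qquad\text{for all }y.
\]
Each point lies in at most $H=\ell\log_2(2n)$ blocks of difference at most $\ell$. For $i\in V$, let $v_i$ be $2^{-1/2}$ times the concatenation of two vectors: the $i$-th unit vector of $\mathbb R^V$, and $H^{-1/2}$ times the incidence vector of $i$ with these blocks. Extend the resulting $\chi\in\{-1,1\}^V$ by zero. There are at most $n^3$ progressions, so with probability at least $1/2$,
\begin{equation}\label{e:good}
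\begin{aligned}
|\chi(P)|&\le C\sqrt{|P\cap V|\log n}&&\text{for all }P,\\
|\chi(P)|&\le C\sqrt{H\log n}&&\text{for all blocks }P\text{ with }d\le\ell.
\end{aligned}
\end{equation}
Call a colouring \textit{good} if it satisfies (\ref{e:good}). Every good colouring satisfies
\begin{equation}\label{e:bal}
|\chi(P)|\le C\psi(n/d)\qquad\text{for all }P.
\end{equation}
There are three cases to check. If $d\le\ell$, splitting $P$ into blocks gives $|\chi(P)|\le C\sqrt\ell\log^2n\le C(n/\ell)^\theta$, because $\alpha>1/2$. If $m/d\le\psi(n/d)$, use (\ref{e:PV}) and $|\chi(P)|\le|P\cap V|$. In the remaining case, (\ref{e:PV}), (\ref{e:good}) and (\ref{e:psi}) give
\[
\chi(P)^2\le C\,\frac md\log n\le C\,\frac\ell d\,\psi(n/\ell)^2\le C\psi(n/d)^2.
\]

For any fixed $\chi^0\in\{-1,1\}^V$,
\[
\Pr(\chi=\chi^0)\le e^{-m/80}E\exp\big(\langle\chi^0,\chi\rangle/80\big)\le e^{-m/160}.
\]
So there are at least $\frac12e^{m/160}$ good colourings. By the Sauer-Shelah lemma, they shatter a subset of $V$ of size at least $cm$.

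\medskip

\textit{Step 3: the class.} For a good $\chi$, put
\[
x_i=\tfrac12\big(\chi_i+\one_{A'}(i/n)-\one_A(i/n)\big).
\]
Then $x_i=0$ off $V$, and $\one_A(i/n)+x_i=(1+\chi_i)/2$ on $V$. We have $|\int_I(\one_{A'}-\one_A)|\le2s$ for every $I$, and $\ell/d\le(n/d)^\theta$. Hence (\ref{e:ap}), (\ref{e:back}) and (\ref{e:bal}) give $|x(P)|\le C\psi(n/d)$.

Apply Lemma \ref{l:thick} with $J=(-v,0]$ and $10nv=n^{-1/\theta}$. Its two bounds together give $D(h_J,t)\le C\psi(1/t)$ for all $t\le1$. Since $\one_A$ is constant on each $((i-1)/n,i/n]$, the function $\one_A+h_J$ is the indicator of a finite union of intervals $B_\chi$ of positive measure.

Let $\mathcal B$ consist of the sets $B_\chi$, for all large $n$ and all good $\chi$. Then $\rho_{\mathcal B}(\tau)\le C\tau\psi(1/\tau)$, as required. The class shatters at least $cm$ points of the $n$-th grid. Choosing $B$ according to the signs at those points only, we get
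\[
E\sup_{B\in\mathcal B}\sum_{i/n\in B}\varepsilon_i\ge cm/2.
\]
Lemma \ref{l:rad} and (\ref{e:m}) complete the proof of (ii).

\subsection{Functional central limit theorems}

\begin{proof}[Proof of Theorem \ref{t:clt}]
Take $\alpha=\alpha_*$, so that $\gamma=(\sqrt5-1)/2>1/2$ and $\alpha\gamma=1/2$. By assumption $r_n=o(n^{-\alpha})$. Choose $J$ with $2^J\le1/r_n<2^{J+1}$, and note that $2^J\le n$. The right side of (\ref{e:rest}) is $O(r_n^\gamma)=o(n^{-1/2})$. Together with (\ref{e:chain}), this gives, for each fixed $j$,
\[
\limsup_{n\to\infty}E\sup_{B,g}\big|Z_n(\one_Bg)-Z_n(\one_{B_j}g)\big|\le C\sum_{k>j}2^{k(1/2-\gamma)}\sqrt{k+1}.
\]
The bound tends to $0$ as $j\to\infty$. For fixed $j$, the process $(B,g)\mapsto Z_n(\one_{B_j}g)$ is the image, under a fixed bounded linear map, of the $2^j$ processes $g\mapsto Z_n(\one_Qg)$. Each of these is asymptotically tight by (G2). Hence $Z_n$ is asymptotically tight. The summands are uniformly bounded and $\lambda_n(B_1\cap B_2)\to\lambda(B_1\cap B_2)$, so Lindeberg's theorem identifies the finite-dimensional limits.
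\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{t:noclt}]
Take the class of Theorem \ref{t:set}(ii) with $\alpha=\alpha_*$, or that of Theorem \ref{t:fun}(ii) with $\alpha=1$. For large $n$, the mean of $\sup_h|Z_n(hg)|$ is at least $c(\log n)^{2b-1}$ in the first case and $cn^{1/4}$ in the second. Its variance is at most $\operatorname{Var}g(X_1)$, by Lemma \ref{l:rad}. Chebyshev's inequality gives the result.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alexander, K. S. and Pyke, R. [1986]. A uniform central limit theorem for set-indexed partial-sum processes with finite variance. \textit{Ann. Probab.} 14, 582--597.
\item Banaszczyk, W. [1998]. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \textit{Random Structures Algorithms} 12, 351--360.
\item Bansal, N., Dadush, D., Garg, S. and Lovett, S. [2019]. The Gram-Schmidt walk: a cure for the Banaszczyk blues. \textit{Theory Comput.} 15. arXiv:1708.01079.
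\item Beck, J. [1981]. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \textit{Combinatorica} 1, 319--325.
\item Bednorz, W. and Lata\l a, R. [2014]. On the boundedness of Bernoulli processes. \textit{Ann. of Math.} 180, 1167--1203.
\item El-Dakkak, O. [2008]. Limit behaviour of sequential empirical measure processes. arXiv:0810.5565.
\item Gluskin, E. D. [1989]. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \textit{Math. USSR-Sb.} 64, 85--96.
\item Gowers, W. T. [2001]. A new proof of Szemer\'edi's theorem. \textit{Geom. Funct. Anal.} 11, 465--588.
\item Green, B. and Tao, T. [2010]. Yet another proof of Szemer\'edi's theorem. In \textit{An Irregular Mind}, Springer. arXiv:1002.2254.
\item Green, B. and Tao, T. [2012]. The quantitative behaviour of polynomial orbits on nilmanifolds. \textit{Ann. of Math.} 175, 465--540.
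\item Green, B., Tao, T. and Ziegler, T. [2012]. An inverse theorem for the Gowers $U^{s+1}[N]$-norm. \textit{Ann. of Math.} 176, 1231--1372.
\item Matou\v sek, J. and Spencer, J. [1996]. Discrepancy in arithmetic progressions. \textit{J. Amer. Math. Soc.} 9, 195--204.
\item Palm, N. and Nagler, T. [2025]. Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.
\item Roth, K. F. [1964]. Remark concerning integer sequences. \textit{Acta Arith.} 9, 257--260.
\item Scholze, F. A. and Steland, A. [2024]. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.
\item van der Vaart, A. W. and Wellner, J. A. [1996]. \textit{Weak Convergence and Empirical Processes.} Springer.
\end{list}
\end{small}

\end{document}
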